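# Optimal Approximation of the Distance to Connectedness in Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many pixels of a binary image must be read to approximate its relative distance to connectedness within additive error $\varepsilon$. The answer is $\Theta\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$. Our algorithm is nonadaptive, and our lower bound holds for adaptive algorithms. The best previous bounds were $O(1/\varepsilon^4)$ and $\Omega(1/\varepsilon^2)$. We also obtain a tolerant test that distinguishes distance at most $\varepsilon/2$ from distance at least $\varepsilon$ with $O(1/\varepsilon^2)$ queries.

## 1 Introduction

> When you can measure what you are speaking about, and express it in numbers, you know something about it.
>
> POPULAR LECTURES AND ADDRESSES
> *William Thomson (Lord Kelvin)*

A picture of a connected object is seldom exactly connected, since one stray pixel spoils the property. An ordinary property test may reject such a picture. For noisy images it is more useful to know how many pixels would have to be corrected.

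Raskhodnikova [20, Theorem 4] showed that $O\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$ adaptive queries distinguish connected images from images in which an $\varepsilon$ fraction of the pixels must be corrected. We strengthen this theorem by showing that the same number of queries, all chosen in advance, determines the fraction to be corrected in *every* image up to an additive $\varepsilon$. We then prove that this is optimal, including both logarithmic factors.

### 1.1 Distance Approximation in the Pixel Model

An image is an $n\times n$ matrix $M$ of black and white pixels. Two pixels are *adjacent* if they are at $\ell_1$-distance 1. An image is *connected* if every two black pixels are joined by a path of adjacent black pixels. Let $\mathrm{Dist}(M)$ be the least number of pixels whose change makes $M$ connected, and let $\mathrm{dist}(M)=\mathrm{Dist}(M)/n^2$.

The following tasks were introduced for general properties in [19]. An *$\varepsilon$-estimator* outputs a number that is within $\varepsilon$ of $\mathrm{dist}(M)$ with probability at least $2/3$. An *$(\varepsilon_1,\varepsilon_2)$-tolerant test* accepts if $\mathrm{dist}(M)\le\varepsilon_1$ and rejects if $\mathrm{dist}(M)\ge\varepsilon_2$, in each case with probability at least $2/3$. An algorithm is *nonadaptive* if its queries do not depend on earlier answers. We write $\log$ for the binary logarithm.

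### 1.2 Our Results

We give a nonadaptive $\varepsilon$-estimator with $O\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$ queries (Theorem 1). The same method yields, for all $0\le\varepsilon_1<\varepsilon_2\le1$, a nonadaptive $(\varepsilon_1,\varepsilon_2)$-tolerant test with

$$O\left(\frac1{(\varepsilon_2-\varepsilon_1)^2}\log^2\frac{2\varepsilon_2}{\varepsilon_2-\varepsilon_1}\right)$$

queries (Theorem 2). This is $O(1/\varepsilon_2^2)$ whenever $\varepsilon_1/\varepsilon_2$ is bounded away from 1. Both results hold for all $n$.

Most of the paper is devoted to the matching lower bound. Every $\varepsilon$-estimator, adaptive or not, needs $\Omega\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$ queries on large images (Theorem 3).

### 1.3 Related Results in Property Testing

The closest work is by Berman, Murzabulatov and Raskhodnikova [5]. They give an $\varepsilon$-estimator with $O(1/\varepsilon^4)$ queries, and hence a tolerant test with $O((\varepsilon_2-\varepsilon_1)^{-4})$ queries. They note the $\Omega(1/\varepsilon^2)$ bound that comes from estimating the bias of a coin, and leave open whether their algorithm is optimal. We use their notion of border-connectedness and their reduction to squares of side $O(1/\varepsilon)$.

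For testing without tolerance, the bound of [20] was lowered to $O\left(\frac1{\varepsilon^2}\log\frac1\varepsilon\right)$ in [7]. Berman, Murzabulatov, Raskhodnikova and Ristache [6] obtained 1-sided error tests with $O(\varepsilon^{-3/2}\sqrt{\log(1/\varepsilon)})$ adaptive queries and with $O(1/\varepsilon^2)$ nonadaptive queries. We do not improve the bounds for that easier task. The upper bound in our Lemma 1 is a version of their Claim 3.1.

In graphs, the distance to connectedness is determined by the number of components. Its ratio to the number of vertices can be estimated within $\varepsilon$ with $O\left(\frac1{\varepsilon^2}\log\frac1\varepsilon\right)$ queries [4], so the problem for images is strictly harder. The testing lower bounds in [6, 17] gain one logarithmic factor by picking one scale at random. Our construction makes all scales contribute in the same place, and gains two.

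### 1.4 Related Results in Other Areas

Our estimator applies the multilevel Monte Carlo method of Heinrich [16] and Giles [15]. A squared logarithm appears in Giles's analysis when variance falls at the same rate as the cost of a sample grows, as it does here.

The lower bound borrows several tools. Sparse linear systems were used to prove testing lower bounds in [9, 3]. Alphabet reduction by the Hadamard code and degree reduction by expanders come from hardness of approximation [1, 10, 18]. We pass from equations to graphs as in [11] and remove crossings as in [14]. The passage from planar vertex cover to a connection problem is in the spirit of [13]. The new ingredient is an arrangement of many scales in one array, in which a set of violated constraints saves only a constant times its size over all scales together (Lemma 6).

## 2 Approximating the Distance to Connectedness

The *border* of a square subimage consists of its first and last rows and columns. The square is *border-connected* if each of its black pixels has a black path inside the square to the border. Let $c(S)$ be the least number of changes that make the square $S$ border-connected. If $S$ has quadrants $S_1,\dots,S_4$, its *excess* is

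$$\mathrm{ex}(S)=c(S)-\sum_{i=1}^4c(S_i).$$

A *$k$-square* is a square of the partition of the image into $k\times k$ subimages.

The distance to connectedness is close to the sum of the excesses of squares of all dyadic sizes up to $O(1/\varepsilon)$. Large squares are expensive to read, but their excess per pixel is small, so few of them need to be sampled. The algorithm has parameters $0<\varepsilon\le\alpha\le1$, where $\alpha$ is the largest distance at which we need accuracy $\varepsilon$.

> **ESTIMATOR $E(\varepsilon,\alpha)$**
>
> Let $K$ be the least power of two with $K\ge64/\varepsilon$, and let $\lambda=\log(2\alpha/\varepsilon)$.
>
> 1. If $n\le K$, read the image and output $\mathrm{dist}(M)$. Otherwise, pad it with white pixels to side $N=K\lceil n/K\rceil<2n$.
> 2. For $k=2,4,\dots,K$, read $t_k$ independent uniformly random $k$-squares, where
> $$t_k=\left\lceil\frac{2^{17}\alpha}{k\varepsilon^2}\right\rceil\ \text{ if }k\le\frac1\alpha,\qquad t_k=\left\lceil\frac{2^{17}\lambda}{k^2\varepsilon^2}\right\rceil\ \text{ otherwise.}$$
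> Let $Z_k$ be the average of $\mathrm{ex}(S)/k^2$ over these squares.
> 3. Output $Z=(N/n)^2\sum_kZ_k$.

**Lemma 1.** *Every square $S$ of even side $k$ satisfies $0\le\mathrm{ex}(S)\le4k$.*

*Proof.* A path from a pixel of $S_i$ to the border of $S$ reaches the border of $S_i$ before it can leave $S_i$. So every repair of $S$ repairs all four quadrants, and $\mathrm{ex}(S)\ge0$. Conversely, we can repair $S$ by repairing its quadrants and then blackening its two middle rows and two middle columns. □

**Lemma 2.** *Let $\Sigma$ be the sum of $c(S)$ over the $K$-squares of the padded image. Then $\Sigma-K\le\mathrm{Dist}(M)\le\Sigma+4N^2/K$.*

*Proof.* Padding clearly does not increase $\mathrm{Dist}$. It does not decrease it either. Given a connected repair of the padded image, move each black pixel to the nearest pixel of the original square. The result is connected, and neither the number of added pixels nor the number of deleted pixels has grown.

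To make the padded image connected, repair all $K$-squares and blacken their borders. This proves the upper bound. For the lower bound, take a nearest connected image. If its black pixels meet at least two $K$-squares, or none, then all its $K$-squares are border-connected. Otherwise, adding at most $K$ pixels makes them so. □

**Lemma 3.** *Estimator $E(\varepsilon,\alpha)$ makes $O(\lambda^2/\varepsilon^2)$ nonadaptive queries. The mean $\nu$ of its output $Z$ satisfies*

$$|\nu-\mathrm{dist}(M)|\le\varepsilon/4\qquad\text{and}\qquad\mathrm{Var}\,Z\le2^{-11}\varepsilon^2(32+\nu/\alpha).$$

*Proof.* The case $n\le K$ is immediate, so assume $n>K$. Since $K<128/\varepsilon$, at most $\lambda+7\le8\lambda$ values of $k$ exceed $1/\alpha$. Hence the number of queries is at most

$$\sum_kk^2t_k=O\Big(K^2+\sum_{k\le1/\alpha}\frac{\alpha k}{\varepsilon^2}+\frac{\lambda^2}{\varepsilon^2}\Big)=O(\lambda^2/\varepsilon^2).$$

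Let $\mu_k=\mathbb E Z_k$. The excesses telescope and $c$ vanishes on single pixels, so $\sum_k\mu_k=\Sigma/N^2$ and $\nu=\Sigma/n^2$. By Lemma 2, $|\nu-\mathrm{dist}(M)|\le16/K\le\varepsilon/4$.

By Lemma 1, one sample of $\mathrm{ex}(S)/k^2$ lies in $[0,4/k]$. Its variance is therefore at most $4\mu_k/k$, and also at most $16/k^2$. Using the first bound for $k\le1/\alpha$ and the second for the other $k$, we get

$$\mathrm{Var}\,Z\le16\cdot\frac{\varepsilon^2}{2^{17}}\Big(\frac4\alpha\sum_k\mu_k+8\lambda\cdot\frac{16}\lambda\Big)\le2^{-11}\varepsilon^2(32+\nu/\alpha).\qquad\square$$

**Theorem 1.** *Algorithm $E(\varepsilon,1)$ is a nonadaptive $\varepsilon$-estimator. For $\varepsilon\le1/2$ it makes $O\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$ queries.*

*Proof.* Here $\nu\le2$, so Lemma 3 gives $\mathrm{Var}\,Z\le34\varepsilon^2/2^{11}$. By Chebyshev's inequality, $|Z-\nu|>3\varepsilon/4$ with probability less than $1/3$. □

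**Theorem 2.** *For all $0\le\varepsilon_1<\varepsilon_2\le1$ there is a nonadaptive $(\varepsilon_1,\varepsilon_2)$-tolerant test for connectedness with $O\left(\frac1{\varepsilon^2}\log^2\frac{2\varepsilon_2}\varepsilon\right)$ queries, where $\varepsilon=\varepsilon_2-\varepsilon_1$.*

*Proof.* Run $E(\varepsilon,\varepsilon_2)$ and accept if and only if $Z\le\theta=(\varepsilon_1+\varepsilon_2)/2$. In both promised cases, $\nu$ lies on the correct side of $\theta$, at a distance $g\ge\varepsilon/4$. Also, $\nu/\varepsilon_2\le1+g/\varepsilon$. By Chebyshev's inequality, the test errs with probability at most $2^{-11}(33\varepsilon^2/g^2+\varepsilon/g)\le532/2048<1/3$. □

## 3 Hiding Bits at Every Scale

The lower bound is proved first for systems of equations. The *cost* of a system is the least number of equations violated by an assignment. We build a system whose cost is a weighted sum of secret bits. Roughly, a secret of scale $k$ adds $1/k$ to the cost per unit of area, and learning anything about it takes $k^2$ queries.

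We start with an array of nodes, each holding a few bits for every scale. A node that violates its constraints is free to cheat at all scales at once, and Lemma 6 shows that it gains little by doing so. We then replace each node with a patch of cells of constant size. All equations are over $\mathbb F_2$.

**Masks.** Gallager [12, Chapter 2] proved that there is $\delta>0$ with the following property. For every sufficiently large $m$ divisible by 8, some $(m/2)\times m$ matrix has four ones in each column and eight in each row, and every set of at most $\delta m$ of its columns is linearly independent.

**Lemma 4.** *There is a power of two $m_0$ such that the following holds for all powers of two $m\ge m_0$. Given at most $m$ vectors of weight $m/2$ in $\mathbb F_2^m$, there is an $m\times m$ matrix $H$ with at most eight ones in each row and column such that*

1. *for uniform $y\in\mathbb F_2^m$, any $\delta m$ or fewer coordinates of $yH$ are uniform and independent;*
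2. *each given vector differs from every vector $yH$ in at least $m/16$ coordinates.*

*Proof.* Add $m/2$ zero rows to Gallager's matrix and permute its columns at random. Item 1 follows from the independence of the columns. A Hamming ball of radius $m/16$ has at most $2^{0.34m}$ points, so at most $2^{0.84m}$ vectors lie within that distance of the row space. There are at least $2^m/(m+1)$ vectors of weight $m/2$. Thus item 2 fails with probability at most $m(m+1)2^{-0.16m}<1$. □

**The array of nodes.** Let $B=2^{14}$ and $k_0=Bm_0$. Let $L$ be a sufficiently large integer and $T$ a positive integer. The *scales* are $k=2k_0,4k_0,\dots,2^Lk_0$, and from now on $K=2^Lk_0$. Take a $TK\times TK$ array of *nodes* and partition it into $T^2$ square *regions* of side $K$. For each region $R$ and scale $k$ there is a secret bit $s_{R,k}$.

At scale $k$, partition each region into square *blocks* of side $k$, and each block into $B^2$ square *panels* of side $m=k/B$. The secret of such a block or panel in $R$ is $s_{R,k}$. Fix a vector $w\in\mathbb F_2^m$ of weight $m/2$ and a matrix $H$ for it from Lemma 4.

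For this scale, every node has three variables $x,y,p$ and one input bit $h$. Number the rows of a panel upward and its columns rightward, from 1 to $m$. The node in row $i$ and column $j$ of its panel has these equations:

- $x=x_{\rm left}$ and $x=x_{\rm below}$, each included if that neighbor is in the same block;
- $y=y_{\rm left}$, if $j>1$;
- $p+p_{\rm below}+H_{ij}y=h$, where $p_{\rm below}$ is replaced by $w_jx$ if $i=1$, and $p$ is replaced by 0 if $i=m$.

The input bits are generated independently for each panel. If its secret is $\sigma$, choose $y^*\in\mathbb F_2^m$ uniformly and let

$$\beta=\sigma w+y^*H.$$

For each $j$, choose the input bits of column $j$ uniformly, subject to having sum $\beta_j$. All the equations can then be satisfied: put $x=\sigma$ everywhere, put $y=y^*_i$ in row $i$, and let the variables $p$ be the resulting partial sums. We call this the *honest* assignment.

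Number the rows and columns of a block from 0 to $k-1$. Its *meters* are the $k/2$ nodes in column $k/2$ and rows $k/4,\dots,3k/4-1$. A meter *shows* its value of $x$ at the scale of the block. The column of a meter in the whole array, counted from 0, is an odd multiple of $k/2$. So no node is a meter at two scales. Under the honest assignment, the number of meters showing 1 is

$$V(s)=\sum_{R,k}s_{R,k}\frac{K^2}{2k}.\tag{1}$$

Now fix any input generated as above, and an arbitrary assignment. A node is *faulty* if it violates one of its equations at some scale. Let $F$ be the set of faulty nodes. Adjacent nonfaulty nodes of a block have the same $x$. A *line* is a row or a column. A line of a panel is *clean* if it has no faulty node, and *dirty* otherwise.

**Lemma 5.** *If a panel of side $m$ has fewer than $m/128$ dirty lines, then $x$ equals the secret on all its clean lines.*

*Proof.* There are clean rows and clean columns, and each clean row meets each clean column. So all clean lines carry one value $x_0$. Let $y_i$ be the common value of $y$ on row $i$ if that row is clean, and 0 otherwise.

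Discard each column $j$ that is dirty or has $H_{ij}=1$ for some dirty row $i$. Fewer than $m/16$ columns are discarded. Adding the equations for $p$ along a remaining column gives $\beta_j=x_0w_j+(yH)_j$. If $x_0$ differed from the secret, $w$ would agree with $(y+y^*)H$ on all remaining columns, contrary to Lemma 4. □

**Lemma 6.** *Over all scales together, at most $7B|F|$ meters show a value different from the secret of their block.*

*Proof.* A node is *trapped* in a line of a block $S$ if it is faulty or lies between two faulty nodes of that line of $S$. Let $\varphi(S)$ be the number of pairs consisting of a line of $S$ and a node trapped in it. Writing $k(S)$ for the side of $S$, we claim that

$$\sum_S\frac{\varphi(S)}{k(S)}\le6|F|,\tag{2}$$

where the sum is over the blocks of all scales. A faulty node contributes $2\sum_k1/k\le2$. Every other trapped node belongs to a run of nonfaulty nodes between two consecutive faulty nodes in a line of the array. There are at most $2|F|$ such runs. A run of length $g$ is counted only at scales $k>g$, so it contributes at most $\sum_{k>g}g/k\le2$. This proves (2).

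We divide the meters that show a wrong value into three classes.

*Class (a): faulty meters.* There are at most $|F|$ of them.

*Class (b): nonfaulty meters trapped in their row.* Let $f$ and $f'$ be the nearest faulty nodes to the left and right of such a meter. They lie in different halves of its block, so the block is the smallest aligned dyadic square containing both. Thus $f$ determines $f'$, the block and the meter. This class also has at most $|F|$ members.

*Class (c): all others.* We show that a block $S$ of side $k$ has at most $B\varphi(S)/k$ meters of this class. For each of them, the left or right half of its row has no faulty node. Choose such a half-row. All its $k/2$ nodes carry the wrong value of $x$.

Suppose first that each chosen half-row has at least $k/4$ nodes trapped in their columns. Distinct meters of $S$ lie in distinct rows, so there are at most $4\varphi(S)/k$ such meters.

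Otherwise, some chosen half-row has at least $k/4$ nodes that are not trapped in their columns. From each of them, a vertical segment without faulty nodes runs to the top or bottom of $S$. The segment carries the wrong value of $x$ and crosses the entire top or bottom quarter of $S$. So it contains a clean column of each of $B/4$ panels. Since a panel has $m$ columns, at least $(k/4)(B/4)/m=B^2/16$ panels have a clean column with the wrong value. By Lemma 5, the panels of $S$ have at least $(B^2/16)(m/128)=8k$ dirty lines in total.

A line of $S$ that has faulty nodes in $t$ panels has at least $(t-2)m$ trapped nodes. Summing over the $2k$ lines of $S$ gives $\varphi(S)\ge(8k-4k)m=4k^2/B$. Hence $B\varphi(S)/k$ exceeds the number of all meters of $S$.

By (2), the three classes have at most $(2+6B)|F|\le7B|F|$ members. □

**Encoding the nodes.** Put $u=4L$, $U=\mathbb F_2^u$ and $W=|U|^2=2^{8L}$. Collect the variables of a node $z$ into a vector $Y_z\in U$, padding with unused coordinates. The at most $4L$ equations of $z$ take the form

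$$\sum_{z'}A_{z,z'}Y_{z'}=h_z.\tag{3}$$

Here $z'$ ranges over $z$ and its left and lower neighbors, and the $u\times u$ matrices $A_{z,z'}$ are fixed. The vector $h_z\in U$ consists of the input bits of $z$ and zeros.

We use two known facts.

- There is a constant $d$ such that every finite set carries a multigraph of degree at most $d$ in which each set $Q$ of at most half the vertices has at least $|Q|$ outgoing edges (see [18]). Fix such an expander on $U$.
- If $g:U\to\mathbb F_2$ has $g(a)+g(r)\ne g(a+r)$ for an $\eta$ fraction of the pairs $(a,r)$, then $g$ differs from some linear function on at most an $\eta$ fraction of $U$ [8, 2].

For $v\in U$, define $\hat v\in\mathbb F_2^W$ by $\hat v(a,r)=\langle r,v\rangle$ for $(a,r)\in U^2$. If $v\neq0$, this vector has weight $W/2$. Let $H'$ be the $W\times W$ matrix that Lemma 4 provides for these vectors. Independently for each node, choose $\mu_z^*\in\mathbb F_2^W$ uniformly and set

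$$b_z=\hat h_z+\mu_z^*H'.$$

In the *encoded system*, node $z$ has a vector $\mu_z$ of $W$ variables, and a variable $X_z(a,r)$ for each $(a,r)\in U^2$. The intended value of $X_z(a,r)$ is $\langle a,Y_z\rangle$. The node has the following *hard* equations, for all $a,r\in U$ and all expander edges $rr'$:

$$X_z(a,r)=X_z(a,r'),\tag{4}$$

$$X_z(a,r)+X_z(r,a)+X_z(a+r,r)=0,\tag{5}$$

$$\sum_{z'}\Big(X_{z'}(a,r)+X_{z'}(a+A_{z,z'}^{\mathsf T}r,\,r)\Big)+(\mu_zH')(a,r)=b_z(a,r).\tag{6}$$

If $z$ is a meter, let $\chi_z\in U$ be the unit vector that selects the bit it shows. It then also has $W$ *soft* equations

$$X_z(a,r)+X_z(a+\chi_z,r)=0.\tag{7}$$

Each node has $O(W)$ variables and equations. Each equation has $O(1)$ variables, and each variable occurs $O(1)$ times. Here and below, all implied constants are absolute.

**Lemma 7.** *Some assignment satisfies all hard equations and violates exactly $WV(s)$ soft ones. There is a constant $C_0$ such that every assignment violating $e$ hard equations violates at least $WV(s)-C_0e$ soft ones.*

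*Proof.* For the first statement, take the honest vectors $Y_z$, give each $X_z(a,r)$ its intended value, and put $\mu_z=\mu_z^*$.

For the second, suppose node $z$ violates $e_4$ equations of type (4) and $e_5$ of type (5). Let $g(a)$ be a majority value of $X_z(a,r)$ over $r$. By expansion, $X_z(a,r)\ne g(a)$ for at most $e_4$ pairs. Each of the three index maps in (5) is a bijection of $U^2$, so $g(a)+g(r)\ne g(a+r)$ for at most $e_5+3e_4$ pairs. Hence there is $Y_z\in U$ with $X_z(a,r)\ne\langle a,Y_z\rangle$ for at most $e_5+4e_4$ pairs. Call these variables *corrupt*. Over all nodes, at most $4e$ variables are corrupt.

Let $F$ be the set of faulty nodes under the assignment $(Y_z)$. For $z\in F$, the difference $v$ between the two sides of (3) is nonzero. If an equation (6) of $z$ holds and has no corrupt variable, then $\hat v(a,r)=((\mu_z+\mu_z^*)H')(a,r)$. By Lemma 4, at least $W/16$ equations (6) of $z$ are therefore violated or have a corrupt variable. A variable $X_z(a,r)$ occurs in at most six equations of type (6). Thus $|F|W/16\le25e$.

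By Lemma 6, at least $V(s)-7B|F|$ meters show 1. Such a meter violates each of its soft equations that has no corrupt variable, and a variable occurs in at most two soft equations. So at least $WV(s)-7B\cdot400e-8e$ soft equations are violated. □

**Laying out the system.** Call a system *$C$-local* on a square array of cells if its variables and equations are placed in the cells so that each cell holds at most $C$ of them, and each equation uses only variables from its own and adjacent cells. The system may depend on a bit string $\rho$, but only through *input equations* of the form $t=\rho_i$, where $t$ is a variable. Repeated equations are allowed.

**Proposition 1.** *For an absolute constant $C$, there are a $C$-local system on $TKW\times TKW$ cells and a randomized encoding of the secrets $s$ by a string $\rho$ with the following properties.*

1. *The cost of the system is always exactly $WV(s)$.*
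2. *Every algorithm that makes at most $q$ adaptive queries to $\rho$ can be simulated exactly by an algorithm that queries $s$. In every run, the secrets $s_{R,k}$ that it reads satisfy $\sum(kW)^2\le Cq$.*

*Proof.* Give each node a $W\times W$ patch of cells. Spread its variables and equations over the diagonal of the patch, $O(1)$ to a cell.

Independently split each bit $b_z(a,r)$ into $W$ uniformly random *shares* whose sum is that bit. The string $\rho$ consists of all the shares. For an equation (6) with shares $\rho_1,\dots,\rho_W$, add new variables $t_i,v_i$ and the equations

$$t_i=\rho_i\ \ (1\le i\le W),\qquad v_1=t_1,\qquad v_i=v_{i-1}+t_i\ \ (1<i\le W).$$

Place them in order along the column of the patch that contains the equation, and replace its right side by $v_W$.

Next, for each occurrence of a variable in (4)–(7), including $v_W$, follow the row of the variable and then the column of the equation. Put a new copy of the variable in each cell of this path. Equate each copy with its predecessor, and use the last copy in the equation.

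Paths have length $O(W)$. Their horizontal parts start at diagonal cells, and their vertical parts end at diagonal cells. So $O(1)$ paths visit each cell.

All new equations are declared hard. The first assignment of Lemma 7 extends to satisfy them. Each new equation serves a single old one, and when all those serving an old equation hold, that equation keeps its truth value. So an assignment with $e$ hard and $f$ soft violations induces an assignment of the encoded system with at most $e$ hard and $f+e$ soft violations. By Lemma 7, $f+(C_0+1)e\ge WV(s)$. Repeating each hard equation $C_0+1$ times gives item 1.

For item 2, consider any randomized encoding in which fewer than $t$ coordinates are always uniform and independent, whatever value is encoded. Adaptive queries to it can be answered by fair coins until the $t$-th distinct coordinate is requested. At that point we read the value and sample its encoding conditioned on the earlier answers. For each fixed value this simulation is exact. It can be run simultaneously on independent encodings of many values.

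The string $\rho$ is obtained from $s$ by four layers of such encodings. Composing their simulations gives an algorithm that reads

- a bit of $b_z$ only when all $W$ of its shares have been requested;
- a vector $h_z$ only when more than $\delta W$ bits of $b_z$ have been requested;
- a bit $\beta_j$ only when the inputs of all $m$ nodes in its panel column have been requested;
- a secret only when more than $\delta m$ bits $\beta_j$ of one of its panels have been requested.

Let $q_R$ be the number of shares requested in region $R$. If $s_{R,k}$ is read, then $q_R\ge\delta m^2\cdot\delta W^2=(\delta kW/B)^2$. The scales are distinct powers of two, so the sum of $(kW)^2$ over the secrets read in $R$ is at most $\frac43(B/\delta)^2q_R$. Summing over $R$ proves item 2. □

## 4 The Lower Bound for Images

We now turn a local system into an image whose distance to connectedness is the cost plus a known number. The reduction passes through the size $\tau(G)$ of a minimum vertex cover of a plane graph $G$.

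Suppose $G$ has maximum degree at most 3 and is drawn without crossings along the lines of the integer grid, strictly inside $[0,P]^2$, with vertices at grid points. A *gate* is an edge whose endpoints both have degree 2, with the drawing running straight through each of them.

Magnify the drawing by 4 and regard its integer points as pixels of an $n\times n$ image, where $n>4P$. The *wire* of an edge consists of its pixels other than its two endpoints. Define the image $M_G$ by making a pixel white if it is adjacent to a wire and belongs to none. All other pixels are black. The black pixels outside the wires are called *ground*.

**Lemma 8.** *If every two distinct faces that share an edge also share a gate, then $\mathrm{Dist}(M_G)=\tau(G)$.*

*Proof.* Two pixels of distinct wires are at $\ell_1$-distance at most 2 only if they are both neighbors of a common endpoint, and their distance is then exactly 2. So each wire is a connected component of $M_G$.

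Say that a pixel *touches* a wire if it belongs to the wire or is adjacent to it. A pixel touching two wires lies in the $3\times3$ square centered at a common endpoint. These squares are disjoint, so all wires touched by one pixel have a common endpoint.

Consider a set of changes that makes $M_G$ connected. If every wire is touched by a changed pixel, the endpoints just described form a vertex cover with at most one vertex per change. If some wire is untouched, it is still a component. Then all other wires and the ground have been erased, which takes at least as many changes as $G$ has edges. In both cases there are at least $\tau(G)$ changes.

For the converse, we first show that the ground in each face is connected. Call a side of a grid square *free* if it is not part of the drawing. Give the magnified square coordinates $[0,4]^2$. Its center $(2,2)$ is ground. If its left side is free, then $(0,2)$ and $(1,2)$ are ground. Hence the centers of two squares sharing a free side are joined by ground.

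If one of $(0,1),(0,2),(1,1),(1,2)$ is ground, then the left side is free and that pixel is joined to the center. If $(0,0)$ is ground, so is $(0,1)$. By symmetry, every ground pixel of the square is joined to its center. Any two squares of one face are linked by a sequence of squares sharing free sides, so the claim follows. Pixels outside $[0,4P]^2$ join the ground of the outer face.

Now blacken the pixels of a minimum vertex cover. Every vertex has a free side incident to it, and its neighboring pixel on that side is ground. So each wire becomes joined to the ground. One endpoint of each gate is blackened, and its two free sides join the ground of the faces on the two sides of the gate. The adjacency graph of the faces is connected, so the new image is connected. □

We use two operations that change $\tau$ by a fixed amount.

The first replaces a vertex $v$ by a path $v',v_0,v''$ and distributes the edges of $v$ arbitrarily between $v'$ and $v''$. This *splitting* increases $\tau$ by exactly 1. Indeed, a cover containing $v$ can use $v',v''$ instead, and any other cover can add $v_0$. Conversely, if a cover has at least two of the three new vertices, replace them by $v$. Otherwise it has only $v_0$ among them, which can be dropped. Subdividing an edge twice is a special case of splitting.

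The second is the *crossover* of Garey, Johnson and Stockmeyer [14]. This is a fixed plane graph with four terminals on its outer face. Remove two disjoint edges from any graph, insert a crossover, and join the ends of each removed edge to its own pair of opposite terminals, one end to each terminal. This increases $\tau$ by exactly 13.

**Proposition 2.** *For every $C$ there is $D\geq 1$ with the following property. For every $C$-local system on $J\times J$ cells and every $n\ge DJ$, there are $n\times n$ images $M_\rho$ and a number $c_0$, independent of $\rho$, such that*

$$\mathrm{Dist}(M_\rho)=c_0+\mathrm{cost}(\rho).$$

*Each pixel of $M_\rho$ depends on at most one bit of $\rho$.*

*Proof.* Following [11], create a vertex for each equation and each assignment to its variables that satisfies it. Join two vertices if they disagree on a variable. The independence number of this graph is the largest number of equations that can hold simultaneously.

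We isolate the dependence on $\rho$ as follows. For every input equation $t=\rho_i$, include vertices for both values of $t$, joined to other vertices by the same rule. Give each of the two its own new vertex, called a *leaf*. The *leaf edge* between a vertex and its leaf is present exactly when the vertex has the wrong value of $t$.

Some maximum independent set contains all the leaves, and therefore no vertex with a wrong value. The vertex set does not depend on $\rho$. So the vertex cover number is $\mathrm{cost}(\rho)$ plus a number independent of $\rho$.

Draw the graph once, with all possible leaf edges present. Put each vertex in the cell of its equation, and route each edge along a shortest sequence of adjacent cells. These sequences have bounded length, so the number of vertices and edges meeting a cell is bounded in terms of $C$. Let the edges cross each side of a cell at distinct points from a fixed, equally spaced set.

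The contents of a cell now have one of finitely many combinatorial types, whose number depends only on $C$. For each type, fix a drawing with finitely many simple crossings, in which leaf edges are short and cross nothing. Working inside the cell, subdivide edges an even number of times so that crossing edges are disjoint and each has only one crossing. Replace each crossing by a crossover. Then split vertices, respecting the cyclic order of their edges, until all degrees are at most 3.

Each of the finitely many resulting plane pictures can be redrawn with the same boundary points, using horizontal and vertical segments with rational endpoints. Clearing denominators puts the whole drawing on a grid of side $O_C(J)$. Finally, magnify it by 3 and subdivide each edge other than a leaf edge twice within one straight segment. This creates a gate on that edge.

Let $G_\rho$ be obtained by deleting the leaf edges that should be absent. Our operations change $\tau$ by the same amount whichever leaf edges are present. Hence $\tau(G_\rho)=c_0+\mathrm{cost}(\rho)$ for a fixed $c_0$. A leaf edge has the same face on both sides, so Lemma 8 applies, and we take $M_\rho=M_{G_\rho}$.

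Only pixels touching the wire of a possible leaf edge depend on $\rho$. Distinct leaf edges have no common endpoint, so no pixel touches two such wires. □

It remains to choose the secrets. We bias them so that each of the $L$ scales shifts the distance by about $\varepsilon/L$. A query then yields only $O(\varepsilon^2/L^2)$ information, whichever scale it is spent on.

**Theorem 3.** *For all sufficiently small $\varepsilon>0$ and all $n\ge\varepsilon^{-3}$, every $\varepsilon$-estimator for $n\times n$ images makes $\Omega\left(\frac1{\varepsilon^2}\log^2\frac1\varepsilon\right)$ queries, even if it is adaptive.*

*Proof.* Let $C$ and $D$ be the constants of Propositions 1 and 2, and put $L=\lfloor\frac1{10}\log\frac1\varepsilon\rfloor$. For small $\varepsilon$, we have $KW=k_02^{9L}\le1/\varepsilon$. Let $T=\lfloor n/(DKW)\rfloor$, so that

$$T\ge\frac n{2DKW}\ge\frac1{2D\varepsilon^2}.$$

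The two propositions encode the secrets by an image $M$ with $\mathrm{dist}(M)=(c_0+WV(s))/n^2$.

Consider two distributions under which the secrets are independent. Under $\mathcal D_0$, each secret is 1 with probability $1/2$. Under $\mathcal D_1$, the secret $s_{R,k}$ is 1 with probability $1/2+\gamma_k$, where

$$\gamma_k=\frac{32D^2\varepsilon kW}{L}\le\frac{32D^2}L\le\frac12.$$

By (1), the two expectations of $\mathrm{dist}(M)$ differ by

$$\frac{WT^2}{n^2}\sum_k\gamma_k\frac{K^2}{2k}=16D^2\varepsilon\left(\frac{TKW}n\right)^2\ge4\varepsilon.$$

The $T^2$ regions contribute independently to $WV(s)/n^2$, each an amount between 0 and $1/T^2$. So under either distribution, $\mathrm{dist}(M)$ has variance at most $1/T^2$. It deviates from its mean by $\varepsilon$ or more with probability at most $4D^2\varepsilon^2\le1/24$. Comparing the output of an $\varepsilon$-estimator with the midpoint of the two means therefore identifies either distribution with probability at least $5/8$.

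Suppose the estimator makes at most $q$ queries. Each can be answered by at most one query to $\rho$. By Proposition 1, the estimator can be simulated by an algorithm that reads secrets with $\sum(kW)^2\le Cq$. The transcripts of that algorithm under $\mathcal D_1$ and $\mathcal D_0$, including its coins, have total variation distance at least $1/4$. By Pinsker's inequality, their Kullback–Leibler divergence, in nats, is at least $1/8$.

On the other hand, the divergence of a bit with mean $1/2+\gamma$ from a fair bit is at most $4\gamma^2$. By the chain rule, the divergence between the transcripts is at most

$$\mathbb E_{\mathcal D_1}\Big[\sum_{s_{R,k}\text{ read}}4\gamma_k^2\Big]\le4\left(\frac{32D^2\varepsilon}L\right)^2Cq.$$

Thus $q=\Omega(L^2/\varepsilon^2)$. □

## 5 Conclusion and Open Problems

**Small distances.** Theorems 1 and 3 determine the query complexity of approximating the distance to connectedness, and show that adaptivity saves at most a constant factor. The proof of Theorem 3 also shows that Theorem 2 is optimal in the worst case over thresholds with a given difference. It does not show optimality for every pair of thresholds. In particular, we do not know whether an adaptive $(\varepsilon/2,\varepsilon)$-tolerant test can use substantially fewer than $1/\varepsilon^2$ queries.

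**Running time.** Our improvement concerns queries. Computing $c(S)$ by the algorithm of [5] gives our estimator the same running time as theirs, $\exp(O(1/\varepsilon))$. It would be useful to determine how much tolerance can be achieved in time polynomial in $1/\varepsilon$.
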